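\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\zer}{zer}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Cyclic Coordinate Updates for Fixed-Point Problems in Any Norm:\\
Exact Step-Size Conditions and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyclic coordinate-update algorithm solves $x=Tx$ by overwriting one block
of $x$ at a time. Chow, Wu, and Yin proved that it converges with step sizes
$k^{-1/2}$ when $T$ is nonexpansive in a Hilbert space. The smallest squared
residual in the first $k$ cycles is then $o(k^{-1/2})$.

We remove the inner product. In every Banach space, and for arbitrary
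orderings of the blocks, the algorithm inherits the convergence and the
last-iterate rate of the full Krasnosel'ski\u{\i}--Mann iteration, provided
that its nonincreasing step sizes satisfy $\sum\alpha_k=\infty$ and
$\sum\sqrt{\alpha_k^3/k}<\infty$. This condition cannot be weakened. We also
find the exact condition for each $L^p$, $1<p<\infty$. In any norm, the
squared residual of the last iterate can be made $O(k^{-2/3}\log k)$.

Under quasi-$\mu$-strong monotonicity, we reduce the number of cycles needed
with a fixed step size from order $\mu^{-3}$ to order $\mu^{-3/2}$. Adding an
anchor term gives an in-place method with squared residual $O(k^{-4/3})$. Both
results also hold in any norm.
\end{abstract}

\section{Introduction}
Large fixed-point problems are often solved in place: one block of the
variable is recomputed and overwritten, and the next block sees the new value
at once. Convergence usually rests on the nonexpansiveness of the operator,
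and the application dictates the norm. Splitting methods lead to Hilbert
norms, mass-preserving monotone systems to $\ell^1$, and average-reward
dynamic programming to the span seminorm.

For maximum norms aligned with the blocks, each coordinate update is itself
nonexpansive, and there is a classical theory \cite{BT}. In other norms, one
update can move the iterate away from the solution. Chow, Wu, and Yin
\cite{CWY} overcame this in Hilbert spaces by comparing a whole cycle with one
full update. They obtained weak convergence for the step sizes
$\alpha_k=k^{-1/2}$. Peng and Xu \cite{PX} relaxed the requirement on the step
sizes, again in a Hilbert space. The cyclic methods of \cite{SD,WCD} cover
monotone Lipschitz operators. They use an inner product and correct each
update with stored operator values.

For general norms, the closest work is that of Bravo, Cominetti, and
Pavez-Sign\'e \cite{BCP}, who extended the residual bound of \cite{BB,CSV} to
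inexact full updates. Their bound presupposes a bounded orbit, and their
theorem on convergence of the iterates presupposes summable errors. A cycle is
a full update with an error of order $\alpha_k^2$ times the residual. Their
results thus apply directly if $\sum\alpha_k^2<\infty$, which already excludes
$k^{-1/2}$. Blaser and Zhang \cite{BZ} treat updates selected by a Markov chain
in a general finite-dimensional norm. They require every sampled map to be
nonexpansive and use step sizes of order $k^{-b}$ with $b>4/5$.

This paper determines how large the step sizes of the cyclic algorithm may be
when no inner product is available.

\subsection{Problem formulation}
Let $X\ne\{0\}$ be a real Banach space and let $T:X\to X$ be nonexpansive,
that is, $1$-Lipschitz. With $S:=I-T$, we look for a point of
\[
\zer(S):=\{x\in X:Sx=0\}.
\]
The blocks are the ranges of bounded linear projections $P_1,\dots,P_m$ with
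$\sum_iP_i=I$ and $P_iP_j=0$ for $i\ne j$. No other relation between the
blocks and the norm is assumed.

\subsection{Contributions}
For $1\le s\le2$ and a nonincreasing sequence $(\alpha_k)\subset(0,1]$,
consider the condition
\begin{equation}\tag{$C_s$}
\sum_{k\ge1}\alpha_k=\infty,\qquad
\sum_{k\ge1}\frac{(k\alpha_k^3)^{s/2}}{k}<\infty .
\end{equation}
It holds for $\alpha_k=k^{-b}$ whenever $1/3<b\le1$.
\begin{enumerate}
\item In every Banach space, $(C_1)$ implies that the iterates are bounded and
that
\[
\|Sx^k\|^2=O\big(1/(\alpha_1+\dots+\alpha_k)\big).
\]
The iterates converge whenever the full iteration does, for instance in every
finite-dimensional normed space (Theorem~\ref{thm:main}). Neither the
condition nor the rate can be improved in $\ell^1$
(Theorem~\ref{thm:sharp}).

\item For $L^p$ spaces with $1<p<\infty$, the same two theorems show that weak
convergence on all problems is equivalent to $(C_s)$ with
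$s=\min\{2,p/(p-1)\}$. For $p\le2$ the second series is $\sum\alpha_k^3$. That
series already drives the Hilbert space proof in \cite{CWY}, and our
contribution here concerns $p\ne2$.

\item Under quasi-$\mu$-strong monotonicity, a fixed step size of order
$\sqrt\mu$ gives accuracy $\epsilon$ after $O(\mu^{-3/2}\log(1/\epsilon))$
cycles in any norm (Theorem~\ref{thm:fixed}). The Hilbert space result of
\cite{CWY} has a step size of order $\mu$ and needs
$O(\mu^{-3}\log(1/\epsilon))$ cycles.

\item Running the algorithm on $(1-\mu)T+\mu x^0$, with $\mu$ halved from time
to time, gives $\|Sx^k\|^2=O(k^{-4/3})$ in any norm, with no strong
monotonicity. The convergence is strong in uniformly smooth spaces
(Theorem~\ref{thm:anchor}). In the setting of \cite{CWY}, this replaces weak
convergence and $\min_{j\le k}\|Sx^j\|^2=o(k^{-1/2})$.
\end{enumerate}
All the upper bounds come from one elementary estimate,
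Lemma~\ref{lem:local}. It controls the residual by the displacement of the
iterates over short time intervals.

\subsection{Algorithm}
We study the method of \cite{CWY}. One pass of the outer loop is an
\emph{epoch}.
\begin{quote}
\textbf{Algorithm 1.} Given $x^0\in X$, do the following for $k=1,2,\dots$
\begin{enumerate}
\item Take any permutation $(i_1,\dots,i_m)$ of $(1,\dots,m)$ and put
$y^0=x^{k-1}$.
\item For $j=1,\dots,m$, put $y^j=y^{j-1}-\alpha_kP_{i_j}Sy^{j-1}$.
\item Put $x^k=y^m$.
\end{enumerate}
\end{quote}
The permutations may be fixed, random, or chosen by an adversary.

\subsection{Organization}
Section~\ref{sec:bg} collects facts about the full iteration and its
continuous-time version. Section~\ref{sec:conv} contains the results and their
proofs. Section~\ref{sec:app} applies them to relative value iteration, and
Section~\ref{sec:con} lists what remains open.

\section{Background}\label{sec:bg}
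Let $T^\alpha:=I-\alpha S$, which is nonexpansive for $0\le\alpha\le1$. The
Krasnosel'ski\u{\i}--Mann (KM) iteration is $z^k=T^{\alpha_k}z^{k-1}$. We use
two theorems of Reich, both for a nonexpansive $T$ that has a fixed point.
\begin{itemize}
\item[(R1)] If $X$ is uniformly convex with a Fr\'echet differentiable norm
and $\sum\alpha_k(1-\alpha_k)=\infty$, then the KM iterates converge weakly to
a fixed point \cite{R79}.
\item[(R2)] If $X$ is uniformly smooth, then the fixed point of
$(1-\mu)T+\mu x^0$ converges strongly to a fixed point of $T$ as
$\mu\downarrow0$ \cite{R80}.
\end{itemize}
Both apply to $L^p$ for $1<p<\infty$. Here $L^p$ is taken over any measure
space, so it includes $\ell^p$ and, for $p=2$, all Hilbert spaces.

\subsection{Notation and preliminaries}
The following is assumed throughout.
\begin{assumption}
$T$ is nonexpansive and $\zer(S)\neq\emptyset$.
\end{assumption}
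We write $x^*$ for a point of $\zer(S)$, and $E^\alpha$ for the map given by
one epoch with step size $\alpha$ in any ordering. We set
\[
t_k:=\alpha_1+\dots+\alpha_k,\qquad t_0:=0,\qquad r_k:=\|Sx^k\|.
\]
Since $S$ is $2$-Lipschitz, the equation $\dot u=-Su$, $u(0)=x$, has a unique
global $C^1$ solution $\Phi_tx$. Suppose that $T$ is $(1-\mu)$-Lipschitz with
$0\le\mu\le1$. Gronwall's inequality, applied to
$u(t)=e^{-t}x+\int_0^te^{\tau-t}Tu(\tau)\,d\tau$, gives the first bound in
\begin{equation}\label{eq:flow}
\|\Phi_tx-\Phi_ty\|\le e^{-\mu t}\|x-y\|,\qquad
\|S\Phi_tx\|\le e^{-\mu t}\|Sx\|.
\end{equation}
For the second, take $y=\Phi_gx$, divide by $g$, and let $g\downarrow0$. The
case $\mu=0$ shows that $\|\Phi_tx-x^*\|$, $\|\Phi_{t+g}x-\Phi_tx\|$, and
$\|S\Phi_tx\|$ are nonincreasing in $t$.

\section{Convergence results}\label{sec:conv}
As in \cite{CWY}, we first compare an epoch with a full update.

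\begin{lemma}\label{lem:epoch}
Let $\nu:=\sum_i\|P_i\|$ and $\Lambda:=5\nu^2$. For $0<\alpha\le1/\Lambda$ and
$x\in X$,
\begin{equation}\label{eq:epoch}
\|E^\alpha x-T^\alpha x\|\le\Lambda\alpha^2\|Sx\|,\qquad
\|E^\alpha x-\Phi_\alpha x\|\le\Lambda\alpha^2\|Sx\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $y^j$ be the inner iterates and $\Delta:=\max_j\|Sy^j-Sx\|$. Then
$\|y^j-x\|\le\alpha\nu(\|Sx\|+\Delta)$, so
$\Delta\le2\alpha\nu(\|Sx\|+\Delta)$. As $\nu\ge1$, we have $\alpha\nu\le1/4$
and hence $\Delta\le4\alpha\nu\|Sx\|$. Thus
$\|E^\alpha x-T^\alpha x\|\le\alpha\nu\Delta\le4\nu^2\alpha^2\|Sx\|$. Finally,
\begin{equation}\label{eq:euler}
\|\Phi_\alpha x-T^\alpha x\|\le\int_0^\alpha2\|\Phi_tx-x\|\,dt
\le\alpha^2\|Sx\|,
\end{equation}
and the second bound follows.
\end{proof}

From now on, $\Lambda$ may be any number $\ge2$ such that \eqref{eq:epoch}
holds for all $\alpha\le1/\Lambda$. For orthogonal blocks in a Hilbert space,
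\cite[Lemma 3.1]{CWY} gives
$\|E^\alpha x-T^\alpha x\|\le2^{-1/2}\alpha^2mL(1+\alpha L)^m\|Sx\|$, where
$L\le2$ bounds the Lipschitz constants of the maps $P_iS$. In that case one
can take $\Lambda=2+2mL$.

Since $\Phi_t$ is nonexpansive, \eqref{eq:epoch} and induction give
\begin{equation}\label{eq:shadow}
\|x^k-\Phi_{t_k-t_l}x^l\|\le\Lambda\sum_{i=l+1}^k\alpha_i^2r_{i-1}
\end{equation}
whenever $\alpha_i\le1/\Lambda$ for $l<i\le k$. The same bound holds for the
distance from $x^k$ to $T^{\alpha_k}\cdots T^{\alpha_{l+1}}x^l$.

The next lemma takes the place of the inner product. It is a local relative of
\cite[Theorem 1.1]{BCP}. Estimating all distances $\|x^j-x^i\|$ recursively is
the idea of \cite{BB,CSV}. We close the recursion with a concave barrier, in
the manner of modulus-of-continuity arguments for elliptic equations
\cite{IL}.

\begin{lemma}\label{lem:local}
Let $x^l,\dots,x^n$ be any points that satisfy, for $l<k\le n$,
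\[
\|x^k-T^{\alpha_k}x^{k-1}\|\le\varepsilon\alpha_k,\qquad 0<\alpha_k\le\tfrac12 .
\]
Let $h\ge1$ and $t_n-t_l\ge h^2$. Suppose that $\|Sx^k\|\le M$ for
$l\le k\le n$, and that $\|x^j-x^i\|\le D$ whenever $l\le i\le j\le n$ and
$t_j-t_i\le2h$. Then
\[
\|Sx^n\|\le\frac{5(D+M)}{h}+4h\varepsilon .
\]
\end{lemma}
\begin{proof}
Put $\beta:=(D+M)/h^2$, $b:=2(\varepsilon+\beta)$, and
\[
f(g):=\beta hg+bg(h+2-g).
\]
Then $f(g)\ge\beta hg$ on $[0,h+2]$. Since $f$ is quadratic, for
$0\le\alpha\le1/2$ we have
\begin{equation}\label{eq:concave}
(1-\alpha)f(g)+\alpha f(g\pm1)=f(g\pm\alpha)-b\alpha(1-\alpha)
\le f(g\pm\alpha)-\alpha(\varepsilon+\beta).
\end{equation}
Let $u_{ij}:=\|x^j-x^i\|$ and $v_{ij}:=\|Tx^j-x^i\|$. We claim that
\begin{equation}\label{eq:claim}
u_{ij}\le f(g)+\beta(t_n-t_i),\qquad v_{ij}\le f(g+1)+\beta(t_n-t_i)
\end{equation}
whenever $l\le i\le j\le n$ and $g:=t_j-t_i\le h+1$.

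Both left sides are at most $D+M=\beta h^2$, so the claim holds if $g\ge h$ or
$i=l$. For the other pairs we use induction on $i+j$. The first inequality is
trivial if $i=j$. If $i<j$, expanding $x^j$ gives
\begin{align*}
u_{ij}&\le(1-\alpha_j)u_{i,j-1}+\alpha_jv_{i,j-1}+\alpha_j\varepsilon\\
&\le(1-\alpha_j)f(g-\alpha_j)+\alpha_jf(g-\alpha_j+1)
+\alpha_j\varepsilon+\beta(t_n-t_i).
\end{align*}
For the second inequality, expand $x^i$ and use
$\|Tx^j-Tx^{i-1}\|\le u_{i-1,j}$. The pair $(i-1,j)$ has gap
$g+\alpha_i\le h+1$, so
\begin{align*}
v_{ij}&\le(1-\alpha_i)v_{i-1,j}+\alpha_iu_{i-1,j}+\alpha_i\varepsilon\\
&\le(1-\alpha_i)f(g+\alpha_i+1)+\alpha_if(g+\alpha_i)
+\alpha_i(\varepsilon+\beta)+\beta(t_n-t_i).
\end{align*}
Now \eqref{eq:concave}, with the plus and the minus sign respectively, proves
\eqref{eq:claim}. At $i=j=n$ we obtain
$\|Sx^n\|\le f(1)\le\beta h+4h(\varepsilon+\beta)$, which is the assertion.
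\end{proof}

As a first use, we recover the Baillon--Bruck bound \cite{BB} for the flow,
with a worse constant:
\begin{equation}\label{eq:BB}
\|S\Phi_tx\|\le\frac{30\|x-x^*\|}{\sqrt{1+t}}\qquad(t\ge0).
\end{equation}
For $t<1$, the left side is at most $2\|x-x^*\|$. For $t\ge1$, apply the lemma
to the points $\Phi_{kt/n}x$, $0\le k\le n$, with $h=\sqrt t$ and
$D=M=2\|x-x^*\|$. By \eqref{eq:euler} we may take $\varepsilon=t\|Sx\|/n$, and
we let $n\to\infty$.

\subsection{Slowly decreasing step sizes}
Let $(\alpha_k)\subset(0,1]$ be nonincreasing with $t_k\to\infty$. We group
the epochs into stages. For $j\ge0$, put
\[
k_j:=\min\{k:t_k\ge4^j\},\qquad H_j:=t_{k_{j+1}}-t_{k_j},\qquad
a_j:=2^j\alpha_{k_j}.
\]
Since $4^j\le t_{k_j}<4^j+1$, we have $2\cdot4^j\le H_j\le4\cdot4^j$.

\begin{lemma}\label{lem:dyadic}
For $1\le s\le2$, condition $(C_s)$ holds if and only if $\sum_ja_j^s<\infty$.
\end{lemma}
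\begin{proof}
Let $\Sigma_j$ be the sum of $(k\alpha_k^3)^{s/2}/k$ over $k_j<k\le k_{j+1}$.
In this range $k\alpha_k\le t_k\le B:=5\cdot4^j$. Each term equals
$\alpha_k^{1+s}(k\alpha_k)^{s/2-1}$, so
\[
\Sigma_j\ge H_j\,\alpha_{k_{j+1}}^sB^{s/2-1}\ge\tfrac25a_{j+1}^s .
\]
Also $\alpha_k\le\min\{A,B/k\}$ with $A:=\alpha_{k_j}$. Therefore
\[
\Sigma_j\le A^{3s/2}\sum_{k\le B/A}k^{s/2-1}+B^{3s/2}\sum_{k>B/A}k^{-1-s}
\le4(A^2B)^{s/2}\le20a_j^s .\qedhere
\]
\end{proof}

In $L^p$, the flow cannot move without getting closer to $x^*$.

\begin{lemma}\label{lem:Lp}
Let $X=L^p$, $1<p<\infty$, and $q:=\max\{p,2\}$. There is a constant
$\kappa_p$ such that, for $x\in X$ and $g\ge0$,
\[
\|\Phi_gx-x\|^q\le\kappa_p\,g\,\big(\|x-x^*\|^q-\|\Phi_gx-x^*\|^q\big).
\]
\end{lemma}
\begin{proof}
Let $u(t):=\Phi_tx-x^*$ and $F:=\|\cdot\|^q$, which is a $C^1$ function. Since
$u+\dot u=T\Phi_tx-Tx^*$, we have $F(u+\dot u)\le F(u)$. Hence
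\begin{equation}\label{eq:breg}
-\tfrac{d}{dt}F(u)\ge F(u+\dot u)-F(u)-F'(u)\dot u .
\end{equation}

Let $p\le2$. The inequality
$\frac12(\|y+v\|^2+\|y-v\|^2)\ge\|y\|^2+(p-1)\|v\|^2$ of \cite{BCL} shows that
$\tau\mapsto F(u+\tau\dot u)-(p-1)\tau^2\|\dot u\|^2$ is convex. So the right
side of \eqref{eq:breg} is at least $(p-1)\|\dot u\|^2$. Integrate, and use
$\|u(g)-u(0)\|^2\le g\int_0^g\|\dot u\|^2dt$.

Let $p>2$. Bernoulli's inequality gives
$|1+y|^p=(1+2y+y^2)^{p/2}\ge1+py+\frac p2y^2$ for real $y$. So the right side
of \eqref{eq:breg} is at least
\[
\frac p2\int|u|^{p-2}\dot u^2=\frac2p\Big\|\frac{d}{dt}\psi(u)\Big\|_{L^2}^2 .
\]
Here $\psi(u):=|u|^{p/2-1}u$ is the Mazur map, which is $C^1$ from $L^p$ to
$L^2$. For real $y,y'$ we have $|y-y'|^p\le2^{p-2}|\psi(y)-\psi(y')|^2$.
Therefore
\[
\|u(g)-u(0)\|^p\le2^{p-2}g\int_0^g\Big\|\frac{d}{dt}\psi(u)\Big\|_{L^2}^2dt
\le2^{p-3}p\,g\,\big(F(u(0))-F(u(g))\big).\qedhere
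\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Algorithm 1 use nonincreasing step sizes in $(0,1]$. Assume one of the
following:
\begin{itemize}
\item[(a)] $X$ is any Banach space, and $(C_1)$ holds;
\item[(b)] $X=L^p$ with $1<p<\infty$, and $(C_s)$ holds with
$s=\min\{2,p/(p-1)\}$.
\end{itemize}
Then:
\begin{itemize}
\item[(i)] $\|Sx^k\|^2=O(1/t_k)$ in case (a), and $\|Sx^k\|^2=o(1/t_k)$ in
case (b).
\item[(ii)] $\sum_k\alpha_k^2r_{k-1}<\infty$, and $\|x^k-x^*\|$ converges for
every $x^*\in\zer(S)$.
\item[(iii)] Suppose that, for every $l$ and every starting point, the KM
iteration with step sizes $(\alpha_k)_{k>l}$ converges weakly (respectively,
strongly) to a point of $\zer(S)$. Then so does $(x^k)$.
\end{itemize}
In particular, $(x^k)$ converges to a point of $\zer(S)$ if $\dim X<\infty$.
It converges weakly to such a point if $X$ is uniformly convex with a
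Fr\'echet differentiable norm, which includes case (b).
\end{theorem}
\begin{proof}
Put $s=1$ and $q=\infty$ in case (a), and $q=\max\{p,2\}$ in case (b). In both
cases $1/s+1/q=1$. By Lemma~\ref{lem:dyadic}, $(a_j)\in\ell^s$, so $a_j\to0$
and $\alpha_k\to0$. Define
\[
\rho_j:=2^j\max_{k_j\le k\le k_{j+1}}r_k,\qquad
e_j:=\Lambda\sum_{k_j<k\le k_{j+1}}\alpha_k^2r_{k-1}.
\]
The bound on $H_j$ gives
\begin{equation}\label{eq:ej}
e_j\le4\Lambda a_j\rho_j .
\end{equation}
We shall show that $(\rho_j)\in\ell^q$. This is a nonlinear analogue of the
Littlewood--Paley--Stein inequalities for linear semigroups \cite{MTX}. Put
\[
R_j:=\|x^{k_j}-x^*\|,\qquad \bar R_j:=\|\Phi_{H_j}x^{k_j}-x^*\|\le R_j .
\]
Let $d_j:=R_j$ in case (a) and $d_j:=(R_j^q-\bar R_j^q)^{1/q}$ in case (b).

\emph{Step 1: short displacements of the flow.}
Fix $j\ge4$ so large that $\alpha_{k_{j-2}}\le1/\Lambda$, and let
$z(t):=\Phi_tx^{k_{j-2}}$. We claim that
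\begin{equation}\label{eq:short}
\|z(t+g)-z(t)\|\le Cd_{j-2}\qquad(t\ge H_{j-2},\ 0\le g\le2^j),
\end{equation}
with $C$ independent of $j$. In case (a), take $C=2$. In case (b), let
$H:=4^{j-2}$, so that $H+g\le H_{j-2}$ and $g^2\le16H$. Both
$G(t):=\|z(t)-x^*\|^q$ and the left side of \eqref{eq:short} are nonincreasing
in $t$. Averaging Lemma~\ref{lem:Lp} over the starting points $z(\tau)$,
$0\le\tau\le H$, gives
\[
\|z(t+g)-z(t)\|^q\le\frac{\kappa_pg}{H}\int_0^H\big(G(\tau)-G(\tau+g)\big)d\tau
\le\frac{\kappa_pg^2}{H}\big(G(0)-G(H+g)\big)\le16\kappa_pd_{j-2}^q .
\]

\emph{Step 2: a recursion for $\rho_j$.}
By \eqref{eq:shadow}, for $k_{j-1}\le k\le k_{j+1}$ the point $x^k$ lies
within $e_{j-2}+e_{j-1}+e_j$ of $z(t_k-t_{k_{j-2}})$. So
Lemma~\ref{lem:local} applies with $l=k_{j-1}$, any $n\in[k_j,k_{j+1}]$,
$h=2^{j-1}$, and
\[
D=Cd_{j-2}+2(e_{j-2}+e_{j-1}+e_j),\qquad M=\frac{\rho_{j-1}+\rho_j}{h},\qquad
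\varepsilon=\Lambda\alpha_{k_{j-1}}M .
\]
It yields $\rho_j\le10D+(10/h+8\Lambda a_{j-1})(\rho_{j-1}+\rho_j)$. By
\eqref{eq:ej} and $a_j\to0$, there is $J$ such that
\begin{equation}\label{eq:rec}
\rho_j\le10Cd_{j-2}+\tfrac16(\rho_{j-2}+\rho_{j-1}+\rho_j)\qquad(j\ge J).
\end{equation}
We enlarge $J$ so that $\alpha_{k_J}\le1/\Lambda$ and
$40C\Lambda(\sum_{j\ge J}a_j^s)^{1/s}\le1/4$.

\emph{Step 3: summation over the stages.}
For $j\ge J$, let $V_j$ be the $\ell^q$ norm of $(d_J,\dots,d_{j-1},R_j)$. It
equals the $\ell^q$ norm of $(d_J,\dots,d_j,\bar R_j)$. By \eqref{eq:shadow},
$R_{j+1}\le\bar R_j+e_j$, so $V_{j+1}\le V_j+e_j$.

Fix $N\ge J+2$, and write $|\cdot|_q$ and $|\cdot|_s$ for norms over the
indices $J,\dots,N$. By \eqref{eq:ej} and H\"older's inequality,
\[
|d|_q\le V_{N+1}\le R_J+\sum_{j=J}^Ne_j\le R_J+4\Lambda|a|_s|\rho|_q .
\]
Using \eqref{eq:rec} for $J+2\le j\le N$, we get
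\[
|\rho|_q\le\rho_J+\rho_{J+1}+10C|d|_q+\tfrac12|\rho|_q
\le\rho_J+\rho_{J+1}+10CR_J+\tfrac34|\rho|_q .
\]
This bounds $|\rho|_q$ independently of $N$, so $(\rho_j)\in\ell^q$.

Part (i) follows because $t_kr_k^2\le5\rho_j^2$ for $k_j\le k\le k_{j+1}$.
By \eqref{eq:ej}, $\sum_je_j<\infty$. This gives (ii), since
$\|x^k-x^*\|\le\|x^{k-1}-x^*\|+\Lambda\alpha_k^2r_{k-1}$ for large $k$.

\emph{Step 4: convergence of the iterates.}
We use the standard argument for almost-orbits \cite{MK}. For large $l$, let
$z^{l,k}:=T^{\alpha_k}\cdots T^{\alpha_{l+1}}x^l$, and let $z^l\in\zer(S)$ be
its limit as $k\to\infty$. Then
\[
\|x^k-z^{l,k}\|\le\delta_l:=\Lambda\sum_{i>l}\alpha_i^2r_{i-1},
\]
and $\delta_l\to0$. The norm is weakly lower semicontinuous, so
$\|z^l-z^{l'}\|\le\delta_l+\delta_{l'}$. Hence $z^l$ converges to some
$\bar x\in\zer(S)$, with $\|z^l-\bar x\|\le\delta_l$. Now $x^k-\bar x$ lies
within $2\delta_l$ of $z^{l,k}-z^l$, which tends to zero weakly (respectively,
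strongly). Letting $l\to\infty$ proves (iii).

If $\dim X<\infty$, then $(x^k)$ has a cluster point. It lies in $\zer(S)$ by
(i) and is the limit by (ii). The last assertion follows from (iii) and (R1).
\end{proof}

\begin{corollary}
Let $\alpha_k=k^{-1/3}(\log(k+2))^{-b}$ with $b>2/3$. In every Banach space,
$\|Sx^k\|^2=O(k^{-2/3}\log^bk)$. In case (b), $b>2/(3s)$ is enough.
\end{corollary}
Indeed, $(C_s)$ holds when $3bs/2>1$, and $t_k$ has order
$k^{2/3}\log^{-b}k$.

\subsection{Sharpness of the step-size conditions}
The proof above adds up the errors $\alpha_k^2r_{k-1}$ without any
cancellation. We now construct a problem in which they all point the same way.

\begin{theorem}\label{thm:sharp}
Let $1\le p<\infty$. Put $s=1$ if $p=1$ and $s=\min\{2,p/(p-1)\}$ otherwise.
Let $(\alpha_k)\subset(0,1]$ be nonincreasing.
\begin{itemize}
\item[(i)] If $(C_s)$ fails, there are a decomposition of $\ell^p$ into two
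blocks, a nonexpansive $T$ with $T0=0$, and a point $x^0$ such that the
iterates for the ordering $(1,2)$ are unbounded or converge to a point outside
$\zer(S)$.
\item[(ii)] There is a two-block problem in $\ell^1$, with $T0=0$, on which
$\|Sx^k\|\ge\frac{3}{20}(1+t_k)^{-1/2}$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{The construction.} Let $Y=\ell^p(\Gamma)$ with $\Gamma$ countably
infinite, and let $U$ be a linear isometry of $Y$. The $\ell^p$ sum
$X=Y\times Y\times\RR\times\RR$ is isometric to $\ell^p$. Fix $\eta>0$ and
define
\begin{gather*}
T(v,u,b,z):=(Uv,\,0,\,\|u\|,\,z),\\
P_1(v,u,b,z):=(0,\,u+\eta v,\,b,\,\eta b),\qquad
P_2(v,u,b,z):=(v,\,-\eta v,\,0,\,z-\eta b).
\end{gather*}
Then $T$ is nonexpansive, $T0=0$, and $P_1,P_2$ are complementary projections.

Start an epoch at $x=(v,0,0,z)$ and put $w:=v-Uv$. Direct computation gives
\begin{align*}
Sx&=(w,0,0,0), & y^1&=(v,\,-\alpha\eta w,\,0,\,z),\\
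Sy^1&=(w,\,-\alpha\eta w,\,-\alpha\eta\|w\|,\,0), &
y^2&=(v-\alpha w,\,0,\,0,\,z-\alpha^2\eta^2\|w\|).
\end{align*}
So, from $x^0=(v,0,0,0)$, the first component $v^k$ follows the KM iteration
of $U$. The last component tends to $-\eta^2W(v)$, where
\[
W(v):=\sum_{k\ge1}\alpha_k^2\|A_kv\|\in[0,\infty],\qquad
A_k:=(I-U)\prod_{i<k}\big((1-\alpha_i)I+\alpha_iU\big).
\]
Moreover, $r_k=\|A_{k+1}v\|$.

\emph{Part (ii).} Let $U$ be the right shift on $\ell^1(\ZZ)$ and let $v$ be
the unit mass at $0$. Then $v^k$ is the law of a sum of independent Bernoulli
variables, and its variance is at most $t_k$. By Chebyshev's inequality, some
set of at most $5\sqrt{1+t_k}$ integers has mass at least $3/4$. Hence
$r_k=\|v^k-Uv^k\|_1\ge\max_nv^k_n\ge\frac3{20}(1+t_k)^{-1/2}$.

\emph{Part (i).} If $\sum\alpha_k<\infty$, take instead $T=I/2$ and
$x^0\ne0$. Then $x^k=\prod_{i\le k}(1-\alpha_i/2)\,x^0$ has a nonzero limit.

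Otherwise $\sum a_j^s=\infty$ by Lemma~\ref{lem:dyadic}, and it suffices to
find $v$ with $W(v)=\infty$. Note that
\begin{equation}\label{eq:low}
2^{-j}\sum_{k_j<k\le k_{j+1}}\alpha_k^2\ge2^{-j}H_j\,\alpha_{k_{j+1}}
\ge a_{j+1}.
\end{equation}
Below, $c$ denotes a positive absolute constant. For $p=1$, the vector of part
(ii) satisfies $\|A_kv\|\ge c2^{-j}$ for $k\le k_{j+1}$. So $W(v)=\infty$ by
\eqref{eq:low}.

For $p>1$, let $\Gamma$ be the disjoint union of the cycles $\ZZ/2^N\ZZ$,
$N\ge1$, and let $(Uv)(n)=v(n+1)$ on each cycle. Suppose that $W$ is finite on
all of $Y$. It is a supremum of continuous seminorms, so the uniform
boundedness principle gives $W(v)\le C\|v\|$. After doubling $C$, this also
holds for complex-valued $v$.

For $3\le j\le N$, let $\chi_{j,N}(n):=2^{-N/p}\lambda_j^n$ on the $N$th cycle
and zero elsewhere, where $\lambda_j:=\exp(2\pi\mathrm{i}/2^j)$. This is a
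unit eigenvector of $U$ with eigenvalue $\lambda_j$. We have
$4\cdot2^{-j}\le|1-\lambda_j|\le2\pi2^{-j}$ and
\[
|1-\alpha+\alpha\lambda_j|^2=1-\alpha(1-\alpha)|1-\lambda_j|^2
\ge\exp(-8\pi^24^{-j}\alpha)\qquad(0\le\alpha\le1).
\]
For $k\le k_{j+1}$ we have $t_{k-1}<4^{j+1}$, and therefore
$\|A_k\chi_{j,N}\|\ge c2^{-j}$.

Fix $N$ and $b_3,\dots,b_N\ge0$ with $\sum b_j^q=1$, where $q=\max\{p,2\}$.
Put $\phi_j:=\chi_{j,j}$ if $p\ge2$ and $\phi_j:=\chi_{j,N}$ if $p<2$. Let
$v:=\sum_j\xi_jb_j\phi_j$ with independent uniform signs $\xi_j$. Then
$\|v\|\le1$. For $p\ge2$ this holds because the supports are disjoint. For
$p<2$ it holds because distinct characters are orthonormal for the uniform
probability on the cycle, where the $L^p$ norm is at most the $L^2$ norm.

For all $j$ and $k$,
$\mathbb E\|A_kv\|\ge\|\mathbb E\,\xi_jA_kv\|=b_j\|A_k\phi_j\|$. With
\eqref{eq:low}, this gives
\[
C\ge\mathbb E\,W(v)\ge c\sum_{j=3}^Nb_ja_{j+1}.
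\]
Since $N$ and $(b_j)$ are arbitrary, $(a_j)\in\ell^s$ by duality. This is a
contradiction.
\end{proof}

The projections in this example lie within $\eta$ of coordinate projections,
and $\eta$ may be arbitrarily small. Also, $(C_1)$ implies $(C_2)$ by
Lemma~\ref{lem:dyadic}, hence $k\alpha_k^3\to0$ and $t_k=o(k^{2/3})$. By part
(ii), no step sizes satisfying $(C_1)$ improve the exponent $2/3$ in the
corollary.

\subsection{Fixed step size}
With a fixed step size $\alpha$, the algorithm obeys the residual bounds of the
flow for a time of order $(\Lambda\alpha)^{-2}$. We make no attempt to
optimize the constants.

\begin{lemma}\label{lem:transfer}
Let $\alpha_k\equiv\alpha\le1/\Lambda$, and let $K\ge1$ be an integer with
$\gamma:=\Lambda\alpha\sqrt{K\alpha}\le1/600$. Suppose that
$\|S\Phi_tx^0\|\le B/\sqrt{\theta+t}$ for all $t\ge0$, where $\theta\ge1$.
Then, for $0\le k\le K$,
\[
r_k\le\frac{30B}{\sqrt{\theta+t_k}},\qquad
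\|x^k-\Phi_{t_k}x^0\|\le90\gamma B .
\]
\end{lemma}
\begin{proof}
Let $\sigma_k:=\sqrt{\theta+t_k}$ and $Q:=\max_{k\le K}\sigma_kr_k$. For
$1\le k\le n\le K$ we have
$\sigma_{k-1}^2\ge\sigma_k^2/2\ge k\sigma_n^2/(2n)$. By \eqref{eq:shadow},
\begin{equation}\label{eq:Delta}
\max_{k\le n}\|x^k-\Phi_{t_k}x^0\|
\le\frac{\Lambda\alpha^2Q}{\sigma_n}\sum_{k=1}^n\sqrt{\frac{2n}{k}}
\le\frac{3\gamma\sqrt{t_n}\,Q}{\sigma_n}.
\end{equation}
If $t_n<1800$, then, as $S$ is $2$-Lipschitz,
$\sigma_nr_n\le B+6\gamma\sqrt{1800}\,Q\le B+Q/2$.

If $t_n\ge1800$, let $l=\lfloor n/2\rfloor$ and $h=\sqrt{t_n/2}\ge30$. Then
$t_n-t_l\ge h^2$ and $\sigma_l^2\ge\sigma_n^2/2$. After time $t_l$, the speed
of the flow is thus at most $3B/(2\sigma_n)$. By \eqref{eq:Delta},
Lemma~\ref{lem:local} applies with
\[
D=\frac{(3B+9\gamma Q)h}{\sigma_n},\qquad M=\frac{3Q}{2\sigma_n},\qquad
\varepsilon=\Lambda\alpha M .
\]
Since $\Lambda\alpha h\le\gamma$, it gives
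$\sigma_nr_n\le15B+(51\gamma+7.5/h)Q\le15B+Q/2$.

The two cases yield $Q\le30B$. The second assertion follows from
\eqref{eq:Delta}.
\end{proof}

In a Hilbert space, the next assumption is the one made in \cite{CWY}.

\begin{assumption}[quasi-$\mu$-strong monotonicity]\label{as:strong}
There are $\mu\in(0,2]$ and $x^*\in\zer(S)$ such that every $x\ne x^*$ admits
$\varphi\in X^*$ with
\[
\|\varphi\|=1,\qquad\varphi(x-x^*)=\|x-x^*\|,\qquad
\varphi(Sx)\ge\mu\|x-x^*\| .
\]
\end{assumption}
It holds, in particular, if $T$ is $(1-\mu)$-Lipschitz.

\begin{theorem}\label{thm:fixed}
Let $c_0:=10^{-6}$. Under Assumption~\ref{as:strong}, Algorithm 1 with a fixed
step size $0<\alpha\le c_0\sqrt\mu/\Lambda$ satisfies
\[
\|x^k-x^*\|\le3\cdot2^{-\mu\alpha k/2}\,\|x^0-x^*\|\qquad(k\ge0).
\]
\end{theorem}
\begin{proof}
Let $u(t):=\Phi_tx^0-x^*$. Consider a time $t>0$ at which $u(t)\neq0$ and the
Lipschitz function $\|u\|$ is differentiable, and take $\varphi$ for the point
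$\Phi_tx^0$. The function $\|u\|-\varphi(u)$ has a minimum at $t$. So
$\frac{d}{dt}\|u\|=\varphi(\dot u)\le-\mu\|u\|$ (this is Kato's argument
\cite{Kato}). Hence $\|u(t)\|\le e^{-\mu t}\|u(0)\|$.

Let $K:=\lceil1/(\mu\alpha)\rceil\le2/(\mu\alpha)$, so that
$\gamma\le\sqrt2c_0$. By \eqref{eq:BB}, Lemma~\ref{lem:transfer} applies with
$\theta=1$ and $B=30\|x^0-x^*\|$. It gives
\[
\|x^k-x^*\|\le(e^{-\mu t_k}+0.1)\|x^0-x^*\|\qquad(k\le K).
\]
The factor is at most $1.1$ throughout and at most $1/2$ at $k=K$. Repeating
the argument every $K$ epochs gives the factor
$1.1\cdot2^{-\lfloor k/K\rfloor}\le3\cdot2^{-\mu\alpha k/2}$.
\end{proof}

\subsection{Anchored coordinate update}
We now drop Assumption~\ref{as:strong} and create a contraction by anchoring at
$x^0$, following Halpern \cite{Hal}. For $j\ge0$, let
\[
\mu_j:=2^{-j},\qquad T^{(j)}x:=(1-\mu_j)Tx+\mu_jx^0,\qquad S^{(j)}:=I-T^{(j)} .
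\]
Take a $\Lambda$ that is valid for all these maps, such as $5\nu^2$, or $2+4m$
for orthogonal blocks in a Hilbert space. In phase $j=0,1,\dots$, continue from
the current point and run Algorithm 1 on $S^{(j)}$, with step size
$\alpha^{(j)}:=c_0\sqrt{\mu_j}/\Lambda$, for
$K_j:=\lceil120^2/(\mu_j\alpha^{(j)})\rceil$ epochs. Each update still
evaluates one block of $T$. With $x^0=0$, no extra vector is stored.

\begin{theorem}\label{thm:anchor}
Let $x^k$ be the iterate of the anchored method after $k\ge1$ epochs in total.
There is an absolute constant $C$ such that, in every Banach space,
\[
\|Sx^k\|\le C\,(\Lambda/k)^{2/3}\,\|x^0-x^*\| .
\]
If $X$ is uniformly smooth, then $x^k$ converges strongly to a point of
$\zer(S)$.
\end{theorem}
\begin{proof}
Let $w^j$ be the starting point of phase $j$, and let $R:=\|x^0-x^*\|$. In each
phase $\gamma\le170c_0$. By \eqref{eq:flow} and $e^{-y}\le(1+y)^{-1/2}$,
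Lemma~\ref{lem:transfer} applies to $S^{(j)}$ with $\theta=1/\mu_j$ and
$B=\|S^{(j)}w^j\|/\sqrt{\mu_j}$. So, for every iterate $x^k$ of phase $j$,
\begin{equation}\label{eq:phase}
\|S^{(j)}x^k\|\le30\|S^{(j)}w^j\|,\qquad
\|S^{(j)}w^{j+1}\|\le\tfrac14\|S^{(j)}w^j\| .
\end{equation}
Every $x$ satisfies $\|x-x^*\|\le\|S^{(j)}x\|+(1-\mu_j)\|x-x^*\|+\mu_jR$.
Therefore
\[
\mu_j\|Tx-x^0\|\le\mu_j(\|x-x^*\|+R)\le\|S^{(j)}x\|+2\mu_jR .
\]
Since $S^{(j)}x=Sx+\mu_j(Tx-x^0)$, we obtain
\begin{equation}\label{eq:switch}
\|Sx\|\le2\|S^{(j)}x\|+2\mu_jR,\qquad
\|S^{(j+1)}x\|\le\tfrac32\|S^{(j)}x\|+\mu_jR .
\end{equation}
Let $b_j:=\|S^{(j)}w^j\|/\mu_j$. Then $b_0=0$, and the second inequalities in
\eqref{eq:phase} and \eqref{eq:switch} give $b_{j+1}\le\frac34b_j+2R$. Thus
$b_j\le8R$. The first inequalities now give $\|Sx^k\|\le482\mu_jR$ in phase
$j$. In that phase, $k\le K_0+\dots+K_j\le C'\Lambda\mu_j^{-3/2}$ with an
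absolute constant $C'$. This proves the rate.

Let $z^j$ be the fixed point of $T^{(j)}$. If $X$ is uniformly smooth, then
$z^j$ converges to a point of $\zer(S)$ by (R2). Theorem~\ref{thm:fixed},
applied to $S^{(j)}$, gives
\[
\|w^{j+1}-z^{j+1}\|\le\tfrac12\|w^j-z^j\|+\|z^j-z^{j+1}\| ,
\]
so $\|w^j-z^j\|\to0$. It also gives $\|x^k-z^j\|\le3\|w^j-z^j\|$ throughout
phase $j$, which completes the proof.
\end{proof}

The full Halpern iteration has the faster rate $\|Sx^k\|=O(1/k)$ \cite{SS}. It
evaluates all blocks at the same point, so it is not an in-place method.

\section{Application to relative value iteration}\label{sec:app}
Let $\mathcal B$ be the undiscounted Bellman operator of a Markov decision
process, or the Shapley operator of a zero-sum stochastic game, on the states
$0,\dots,m$. It preserves order and commutes with the addition of constants.
It is therefore nonexpansive for $\operatorname{sp}(v):=\max_iv_i-\min_iv_i$.

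On $X:=\{v\in\RR^{m+1}:v_0=0\}$, the span is a norm, and the coordinate
projections have norm one. The map $Tv:=\mathcal Bv-(\mathcal Bv)_0\mathbf 1$
is nonexpansive on $X$, and Algorithm 1 becomes the in-place iteration
\[
v_i\leftarrow(1-\alpha_k)v_i
+\alpha_k\big((\mathcal Bv)_i-(\mathcal Bv)_0\big).
\]
Assume only that the optimality equation $\mathcal Bv=v+g\mathbf 1$ has a
solution $(v,g)$. Under $(C_1)$, Theorem~\ref{thm:main} shows that the iterates
converge to a solution for all orderings of the states, with
$\operatorname{sp}(\mathcal Bv^k-v^k)=O(t_k^{-1/2})$. The anchored method
achieves $O(k^{-2/3})$. No aperiodicity or contraction property is needed.

\section{Conclusion}\label{sec:con}
Cyclic coordinate updates do not need an inner product. Among nonincreasing
step sizes, $(C_1)$ is the exact condition for the class of all Banach spaces,
and $(C_s)$ with $s=\min\{2,p/(p-1)\}$ is exact for $L^p$, $1<p<\infty$. Our
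counterexamples are infinite-dimensional, so a weaker condition may suffice for
all finite-dimensional norms. We have not proved lower bounds matching
Theorems~\ref{thm:fixed} and~\ref{thm:anchor}.

\end{document}
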